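# Instance-Optimal Search with Noisy Energy Differences at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown energy function is defined on the vertices of a known finite connected graph. Energy differences across edges can be measured with independent Gaussian errors, and a measurement of variance $\sigma^2$ costs $\sigma^{-2}$. We ask how much must be spent to find, with probability $1-\delta$, a state within $\epsilon$ of the minimum energy in a given candidate set, such as the states visited by an annealing run. For $\delta\le1/4$, every correct procedure has expected cost at least a constant times $K\log(1/\delta)$, where $K$ is the value of a resistor network design problem determined by the landscape. Given a bound $D\ge\epsilon$ on the range of the energy, one procedure attains this cost up to a universal constant on all landscapes, provided that $\log(1/\delta)\ge L\log L$, where $L=2+\log(D/\epsilon)$. Neither the constant nor this condition involves the graph or the number of states. The proof rests on an energy estimate which remains accurate at a state selected from that same estimate by any prescribed rule. Only measurements are charged.

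**Key Words.** Simulated annealing, noisy measurements, effective resistance, sequential design, selection bias.

## 1. Introduction

Simulated annealing searches a finite set $\Sigma$ for a minimum of an energy function $U(\cdot)$, using only energy differences between neighboring states. Its convergence with exact differences was characterized by Hajek (Ref. 1). Gelfand and Mitter (Ref. 2) showed that the same convergence holds when the $k$th difference carries a Gaussian error whose standard deviation $\sigma_k$ is of smaller order than the temperature. Further sufficient conditions and rates are given in Refs. 3 and 4.

Reference 2 also raises a second problem, that of recognizing the best state visited. Moves are accepted on the basis of the measurements, so the accumulated error is biased, and the guarantee obtained there assumes that $\sum_k\sigma_k<\infty$. This leaves open how much measurement is really needed to recognize a minimum energy state from noisy differences.

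The problem may be posed as follows. Let $A\subset\Sigma$ be a set of candidates, let $v^*$ minimize $U$ on $A$, and let $\Delta(v)=U(v)-U(v^*)$. Measuring an edge $e$ with precision (reciprocal variance) $c_e$ costs $c_e$. The least squares estimate of $U(u)-U(v)$ then has variance $R_c(u,v)$, the effective resistance in the network with conductances $c$; see Ref. 5. Hence, the cheapest plan which resolves each candidate on the scale of its own gap costs

$$K=\min\Big\{\sum_e c_e:\ R_c(v^*,v)\le[\Delta(v)+\epsilon]^2,\ \forall v\in A\Big\}.\tag{1}$$

There are two obstacles to attaining $K$. The plan depends on the unknown landscape. Also, it controls the error at a fixed state, whereas a search selects states whose errors are extreme.

The problem is a special case of the transductive linear bandit, for which bounds of the form $K\log(1/\delta)$ are known to be necessary (Refs. 6 and 7). Those papers assume a unique minimizer, with the smallest gap in the role of $\epsilon$. Let $D$ bound the gaps, and let $L=2+\log(D/\epsilon)$. Fiez et al. (Ref. 7) attain order $KL\log(|A|L/\delta)$. Katz-Samuels et al. (Ref. 8) replace $K\log|A|$ by a squared Gaussian width, but on a star with equal gaps these have the same order. Optimality as $\delta\to0$, with the problem fixed, is obtained in Ref. 9.

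For general linear measurements, a penalty which grows with the dimension can be unavoidable (Ref. 10). When each energy can be measured directly, there is no such penalty beyond iterated logarithms of the gaps (Refs. 11 and 12), and the sharp correction has recently been determined (Ref. 13).

In this paper, we remove the dependence on the number of states for differences on an arbitrary graph. We construct a procedure whose expected cost, on every landscape with gaps at most $D$, is at most

$$CK\,[\log(1/\delta)+L\log L],$$

where $C$ is universal. It is therefore optimal up to a constant, landscape by landscape, once $\log(1/\delta)\ge L\log L$. For exact minimization of an integer energy of polynomial range on $N$ bits, $L$ is $O(\log N)$, whereas $\log|A|$ may be of order $N$.

The main step shows that errors due to selection can be controlled by remeasuring a small part of the network. Resampling the apparent leaders is familiar from Refs. 11 and 12, and we also borrow the idea of backtracking from noisy search (Ref. 14). The difficulty on a graph is that the error at a state is spread over many shared edges. We handle it with a covering estimate for truncated Green functions which is uniform over all networks.

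Section 2 describes the measurement model. Section 3 treats the estimation of energy at a selected state. Section 4 contains the lower and upper bounds for identifying a minimum energy state, and Section 5 discusses what remains open.

## 2. Measurement of the Energy Differences

Let $\Sigma$ be the vertex set of a known finite connected graph, and let $A\subset\Sigma$ with $|A|\ge2$. Orient the edges arbitrarily, and write $\nabla f(e)=f(z)-f(y)$ for $e=(y,z)$. The letter $C$ denotes universal constants.

At each step, a *procedure* chooses an edge $e$ and a variance $\sigma^2>0$, using past observations and independent randomization. It observes $\nabla U(e)$ plus a fresh $N(0,\sigma^2)$ error. After finitely many steps, it returns a state $\hat v\in A$. Its *effort* is the sum of $\sigma^{-2}$ over its measurements. It is *$(\epsilon,\delta)$-correct* if

$$P\{\Delta(\hat v)>\epsilon\}\le\delta,\qquad\text{for every }U:\Sigma\to\mathbb R.$$

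A *design* is a vector $c$ of nonnegative edge weights, with mass $|c|=\sum_ec_e$. Put

$$\mathcal E(f,g)=\sum_ec_e\nabla f(e)\nabla g(e),\qquad \mathcal E(f)=\mathcal E(f,f),$$

$$1/R_c(u,v)=\min\{\mathcal E(f):f(u)-f(v)=1\},\qquad u\ne v,\tag{2}$$

and $R_c(v,v)=0$. By (2), $1/R_c(u,v)$ is concave, nondecreasing, and homogeneous of degree one in $c$. Also, $R_c$ satisfies the triangle inequality. See Ref. 15 for this and the other basic network facts used below.

For $B\subset A$ and a positive *tolerance* function $\tau$, let

$$\Psi_B(\tau)=\min\{|c|:R_c(u,v)\le\tau(u)^2+\tau(v)^2,\ \forall u,v\in B\}.$$

This is nondecreasing in $B$, nonincreasing in $\tau$, and homogeneous of degree $-2$ in $\tau$. We fix any minimizer $v^*$ and define $K$ by (1).

**Remark 2.1.** Comparing with the conductance at each state, and with shortest paths, gives

$$\frac12\sum_{v\in A\setminus\{v^*\}}\frac1{[\Delta(v)+\epsilon]^2}\le K\le\sum_{v\in A}\frac{\operatorname{dist}(v^*,v)^2}{[\Delta(v)+\epsilon]^2}.$$

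If $U$ is constant, then $2\epsilon^2K$ is the least possible maximum commute time between $v^*$ and a candidate, over reversible walks on the graph.

**Remark 2.2.** Effort corresponds to the number of unit-variance replications, without rounding to integers. Any edge may be measured at any time. Memory and computation are not charged.

## 3. Estimating the Energy at a Selected State

In this section, we construct an estimate which is accurate both at each fixed state and at a state chosen by inspecting the estimate. We first recall Dudley's bound and the Gaussian concentration inequality.

**Theorem 3.1.** (Ref. 16). Let $\mathcal F$ be a subset of the unit ball of a Euclidean space which can be covered by $\mathcal N(\eta)$ balls of radius $\eta$. Let $\xi$ be a standard Gaussian vector, and let $M=\sup_{f\in\mathcal F}|\langle\xi,f\rangle|$. Then,

$$EM\le C\int_0^1\sqrt{\log[2\mathcal N(\eta)]}\,d\eta,\qquad P\{M>EM+x\}\le e^{-x^2/2},\quad x\ge0.$$

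A *selection rule* is a measurable map $\varphi$ from $\mathbb R^A$ to the probability distributions on $A$.

**Theorem 3.2.** Let $o\in A$, let $\tau:A\to(0,\infty)$ take at most $\ell$ values, and let $c$ be a design with $R_c(o,v)\le\tau(v)^2$ for all $v\in A$. Let $\varphi$ be any selection rule, and let $0<p\le1/2$. Then, with effort at most $C|c|\log(\ell/p)$, one can compute an estimate $\hat U\in\mathbb R^A$ such that, for every $U$, the set

$$F=\{v\in A:|\hat U(v)-U(v)+U(o)|>\tau(v)\}$$

satisfies

$$P\{v\in F\}\le p,\quad\forall v\in A,\qquad E\{\varphi(\hat U)(F)\}\le p.\tag{3}$$

**Remark 3.1.** Least squares gives the first inequality in (3), but not the second. On a star with $n$ leaves, unit conductances, and constant $U$, the smallest estimate is in error by about $\sqrt{2\log n}$.

We introduce some notation for the proof. Restrict $c$ to the set $V\supset A$ of states joined to $o$ by edges of positive weight. For $v\in V$, the Green function $G_v=G(v,\cdot)$ is defined by

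$$G_v(o)=0,\qquad \mathcal E(G_v,f)=f(v)-f(o),\quad\forall f.$$

The kernel $G$ is symmetric, and $0\le G_v\le G(v,v)=\mathcal E(G_v)=R_c(o,v)$. Let $a\wedge b=\min(a,b)$, and put

$$\mu_h(y)=\sum_zc_{yz}[h(y)-h(z)],\qquad y\ne o,$$

so that $\mathcal E(h,f)=\sum_{y\ne o}f(y)\mu_h(y)$ whenever $f(o)=0$.

Suppose that $h=G_v\wedge G_z$, or that $h=G_v\wedge s$ with $s\ge0$. A minimum of superharmonic functions is superharmonic, and $h\le G_v$. Hence,

$$\mu_h\ge0,\qquad \sum_{y\ne o}\mu_h(y)=\sum_yc_{oy}h(y)\le\sum_yc_{oy}G_v(y)\le1.\tag{4}$$

If $f=G_v\wedge s-G_v\wedge s'$ with $s\ge s'\ge0$, then $(\nabla f)^2\le\nabla f\,\nabla G_v$ on each edge, and so

$$\mathcal E(f)\le f(v)\le s-s'.\tag{5}$$

**Lemma 3.1.** For $w\in V$, let

$$\mathcal F_w=\{G_v\wedge s:\ v\in V,\ G(v,v)\le1,\ 0\le s\le G(v,w)\}.$$

In the norm $\mathcal E^{1/2}$, this set lies in the unit ball. For $0<\alpha\le1$, it can be covered by $64\alpha^{-5}$ balls of radius $5\sqrt\alpha$.

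**Proof.** The first assertion follows from (5). Fix $s\in(0,1]$ such that

$$B=\{v:G(v,v)\le1,\ G(v,w)\ge s\}$$

is nonempty. Let $g$ vanish at $o$, equal a constant $S>0$ on $B$, and be harmonic elsewhere. By the maximum principle, $0\le g\le S$, and $\kappa=\mu_g$ is a positive measure on $B$. Choose $S$ so that $\kappa$ has mass one. Then,

$$g=\sum_{x\in B}\kappa(x)G_x,\qquad \mathcal E(g)=S,\qquad S\ge g(w)\ge s.$$

For $y,z\in V$, define in turn

$$d(y,z)=\|G_y-G_z\|_{L^2(\kappa)},\qquad \kappa'(y)=\tfrac12\sum_zc_{yz}d(y,z)^2,\qquad d'(y,z)=\|G_y-G_z\|_{L^2(\kappa')}.$$

By the symmetry of $G$, the mass of $\kappa'$ is $\sum_x\kappa(x)\mathcal E(G_x)\le1$.

**Claim 3.1.** The following statements hold.

(a) If $v\in B$ and $z\in V$, then $G(v,z)\ge s-2d(v,z)$.

(b) If $u,v\in B$, $d(u,v)\le\alpha$, and $d'(u,v)\le\alpha^2$, then $\mathcal E(G_u\wedge s-G_v\wedge s)\le14\alpha$.

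(c) At most $32\alpha^{-4}$ of the functions $G_v$, $v\in B$, can be at mutual distances at least $\alpha^2$ in $L^2(\kappa+\kappa')$.

Granting the claim, take a maximal separated family in (c). By (b), the functions $G_v\wedge s$, $v\in B$, are covered by $32\alpha^{-4}$ balls of radius $\sqrt{14\alpha}$. By (5), rounding $s$ down to a multiple of $\alpha$ moves an element of $\mathcal F_w$ by at most $\sqrt\alpha$. There are at most $2/\alpha$ such multiples, and the lemma follows.

**Proof of Claim 3.1.** (a) Let $h=G_v\wedge G_z$. By (4),

$$\mathcal E(h)=\sum h\mu_h\le\sum G_v\mu_h=h(v)\le G(v,z).$$

Since $\int G_v\,d\kappa=g(v)=S$, we also have $\mathcal E(h,g)=\int h\,d\kappa\ge S-d(v,z)$. Therefore,

$$0\le\mathcal E(h-g)\le G(v,z)-2[S-d(v,z)]+S,$$

which gives (a).

(b) Let $f=G_u-G_v$ and

$$\theta(z)=\min\{1,\,[d(z,v)/\alpha-1]_+\}.$$

As $\theta(u)=\theta(v)=0$, we have $\mathcal E(\theta^2f,f)=0$. Expanding $\mathcal E(\theta f)-\mathcal E(\theta^2f,f)$ edge by edge gives the usual cutoff estimate

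$$\mathcal E(\theta f)=\sum_{e=(y,z)}c_ef(y)f(z)[\theta(y)-\theta(z)]^2\le\alpha^{-2}d'(u,v)^2\le\alpha^2.$$

Write $h_u=G_u\wedge s$ and $h_v=G_v\wedge s$. If $\theta(z)<1$, then $d(z,v)<2\alpha$ and $d(z,u)<3\alpha$. By (a), both $h_u(z)$ and $h_v(z)$ then lie in $[s-6\alpha,s]$. Thus, $|h_u-h_v|\le6\alpha+|\theta f|$ everywhere. By (4) and the Cauchy–Schwarz inequality,

$$\mathcal E(h_u-h_v)\le\sum(6\alpha+|\theta f|)(\mu_{h_u}+\mu_{h_v})\le12\alpha+\mathcal E(|\theta f|,h_u+h_v)\le14\alpha.$$

(c) Let $H(z,x)$ be the probability that the network walk from $z$ first meets $B\cup\{o\}$ at $x$. Put $\tilde G_z=\sum_{x\in B}H(z,x)G_x$, so that $\mathcal E(\tilde G_z)\le1$. Define

$$\Phi:V\to L^2(\kappa+\kappa'),\qquad \Phi(y)(z)=\tilde G_z(y).$$

For $v\in B$, the function $G_v$ is harmonic off $B\cup\{o\}$, and hence $\Phi(v)=G_v$. Moreover,

$$\sum_ec_e\|\nabla\Phi(e)\|^2=\sum_z(\kappa+\kappa')(z)\,\mathcal E(\tilde G_z)\le2.$$

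Let $v_1,\dots,v_n$, $n\ge2$, be separated as in (c), and let $\beta=\alpha^2/2$. The functions

$$\psi_i(y)=[\beta-\|\Phi(y)-\Phi(v_i)\|]_+$$

have disjoint supports. For $j\ne i$, we have $\psi_i(v_i)=\beta$, $\psi_i(v_j)=0$, and $R_c(v_i,v_j)\le2$. So (2) gives $\mathcal E(\psi_i)\ge\beta^2/2$. On any edge, at most two of the $\nabla\psi_i$ are nonzero, and each is at most $\|\nabla\Phi\|$ in absolute value. Hence, $n\beta^2/2\le4$, which is (c). □

For independent standard Gaussian variables $\xi_e$, let $\xi(f)=\sum_e\sqrt{c_e}\,\nabla f(e)\,\xi_e$, and define

$$M(w)=\sup\{|\xi(G_v\wedge s)|/\tau(v):v\in A,\ 0\le s\le G(v,w)\}.\tag{6}$$

For each value $t$ of $\tau$, apply Lemma 3.1 and Theorem 3.1 to the design $t^2c$. A union bound over these values gives a universal $C_1\ge1$ such that

$$P\{M(w)>x\}\le C_1\ell\,e^{-x^2/4},\qquad\forall w\in V,\ x\ge0.\tag{7}$$

The supremum in (6) runs over all candidates, yet (7) does not depend on their number.

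**Proof of Theorem 3.2.** Let $\pi(w)=\sum_zc_{wz}/(2|c|)$, a positive probability distribution on $V$. Choose integers $N\ge1/\min\pi$ and $\bar k$ with $4^{\bar k}>N$. A number $m$ will be fixed below.

*Measurements.* There are $N$ rounds. In each round, one token is placed on some state in each of the layers $k=1,\dots,\bar k$. A state $w$ is *full* in layer $k$ once it holds at least $4^kN\pi(w)$ tokens there. Let $O_k$ be the set of states currently full in some layer $j\ge k$, and let $O_0=V$. At all times,

$$O_0\supset O_1\supset\dots\supset O_{\bar k}=\varnothing,\qquad \pi(O_k)\le\tfrac43\,4^{-k},\quad k\ge1.$$

When an edge $e$ of positive weight first has an endpoint in $O_k$, it is measured once with precision $m2^kc_e$. We may write the result as

$$Y^k_e=\nabla U(e)+(m2^kc_e)^{-1/2}\xi^k_e,$$

where all the $\xi_e^k$ are independent standard Gaussian variables drawn in advance. The edges meeting $O_k$ have mass at most $2|c|\pi(O_k)$. So the total effort is at most

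$$m|c|\Big(1+\tfrac83\sum_{k\ge1}2^{-k}\Big)\le4m|c|.$$

*One round.* For $v\in A$ and $k\ge1$, let $w_k(v)$ maximize $G_v$ over $V\setminus O_k$, and let $s_k=G(v,w_k(v))$. With $s_0=0$, we have $s_0\le s_1\le\dots\le s_{\bar k}=G(v,v)$. The functions

$$f_k=G_v\wedge s_{k+1}-G_v\wedge s_k,\qquad0\le k<\bar k,$$

sum to $G_v$, and $f_k$ vanishes off $O_k$. Hence, the estimate of round $r$,

$$\hat U_r(v)=\sum_{k<\bar k}\sum_ec_e\nabla f_k(e)\,Y^k_e,$$

uses only measurements already made. Draw $v_r$ from $\varphi(\hat U_r)$, and place the token of each layer $k$ on $w_k(v_r)$. Since a full state receives no token, a state $w$ never holds more than $2\cdot4^kN\pi(w)$ tokens in layer $k$.

At the end, return $\hat U=\hat U_r$, with $r$ independent and uniform on $\{1,\dots,N\}$.

*Errors.* Let $M^k$ be given by (6) with $\xi^k$ in place of $\xi$. We have

$$\hat U_r(v)-U(v)+U(o)=\sum_{k<\bar k}(m2^k)^{-1/2}\xi^k(f_k).$$

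Since $s_k\le s_{k+1}=G(v,w_{k+1}(v))\le G(v,v)$,

$$|\xi^k(f_k)|\le2\tau(v)\min\{M^k(v),M^k(w_{k+1}(v))\}.\tag{8}$$

Let

$$x_k=2\sqrt{\log(C_1\ell\,16^{k+1}/p)},\qquad W_k=\{w:M^k(w)>x_k\},\qquad m=\Big(2\sum_{k\ge0}2^{-k/2}x_k\Big)^2.$$

Then, $m\le C\log(\ell/p)$, and (7) gives $P\{w\in W_k\}\le p\,16^{-k-1}$. The sets $W_k$ do not depend on the round.

Let $F_r$ be the set $F$ corresponding to $\hat U_r$. By (8), if $v\in F_r$, then for some $k$ both $v$ and $w_{k+1}(v)$ lie in $W_k$. The first inequality in (3) follows by summing over $k$. Furthermore, every round with $v_r\in F_r$ places a token of some layer $k+1$ in $W_k$. Therefore,

$$E\{\varphi(\hat U)(F)\}=\frac1N\,E\,\#\{r:v_r\in F_r\}\le\sum_k2\cdot4^{k+1}E\,\pi(W_k)\le p.\qquad\square$$

## 4. Identifying a Minimum Energy State

Throughout this section, $0<\epsilon\le D$, $0<\delta\le1/4$, and $L=2+\log(D/\epsilon)$. We begin with the lower bound. It is the change of measure argument of Refs. 6 and 7, arranged to allow many acceptable answers.

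**Proposition 4.1.** For every $U$, every $(\epsilon,\delta)$-correct procedure has expected effort at least $(K/45)\log(1/\delta)$.

**Proof.** Let $c_e$ be the expected total precision spent on $e$ under $U$, which we may assume finite. Fix $v\in A\setminus\{v^*\}$. Let $h$ attain the minimum in (2), with $h(v)=1$ and $h(v^*)=0$, and let $a=3[\Delta(v)+\epsilon]$.

An answer with $h(\hat v)\le1/2$ is wrong for the energy $U-ah$, since its energy exceeds that of $v$ by at least $a/2-\Delta(v)>\epsilon$. An answer with $h(\hat v)\ge1/2$ is wrong for $U+ah$, by comparison with $v^*$. One of these two events has probability at least $1/2$ under $U$, and at most $\delta$ under the corresponding alternative.

By the chain rule, the relative entropy of the observations under $U$, with respect to either alternative, is $a^2\mathcal E(h)/2$. Hence,

$$\frac{a^2}{2R_c(v^*,v)}\ge\frac12\log\frac1{4\delta(1-\delta)}\ge\frac1{10}\log\frac1\delta.$$

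Thus, $45c/\log(1/\delta)$ is feasible in (1). □

Our main result is the following.

**Theorem 4.1.** There is an $(\epsilon,\delta)$-correct procedure, depending only on the graph, $A$, $\epsilon$, $\delta$, and $D$, whose expected effort is at most

$$CK\,[\log(1/\delta)+L\log L]$$

for every $U$ with $\max_A\Delta\le D$.

The procedure maintains a tolerance for every candidate. The danger is that states with erroneous estimates are given small tolerances, which makes the next design expensive. The following lemma supplies a selection rule that finds the states responsible for the expense.

**Lemma 4.1.** For each tolerance function $\tau$, there is a distribution $\nu_\tau$ on $A$ such that

$$\nu_\tau(B)\ge3/4\quad\text{implies}\quad\Psi_A(\tau)\le2\Psi_B(\tau).$$

**Proof.** Call $B$ cheap if $2\Psi_B(\tau)<\Psi_A(\tau)$. Suppose that every distribution gives mass at least $3/4$ to some cheap set. By the minimax theorem for finite games, there is then a random cheap set $B$ which contains each state with probability at least $3/4$. It contains each pair with probability at least $1/2$.

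Let $c_B$ attain $\Psi_B(\tau)$, and let $\bar c=2E\,c_B$. By concavity and homogeneity,

$$1/R_{\bar c}(u,v)\ge1/[\tau(u)^2+\tau(v)^2],\qquad\text{for all distinct }u,v\in A.$$

But $|\bar c|<\Psi_A(\tau)$, a contradiction. □

**Proof of Theorem 4.1.** Let

$$J=\lceil\log_4(4D/\epsilon)\rceil,\qquad t_j=4^{J-j-1}\epsilon,\quad0\le j\le J.$$

Thus, $1\le J\le L$, $t_0\ge D$, and $t_J=\epsilon/4$. Define $\delta_0$ and $p$ by

$$\delta_0=\frac{\delta}{2(4J+1)},\qquad 9p=\frac{\delta_0^{1/J}}{16J}.$$

*Epochs.* An epoch starts with tolerances $\tau:A\to\{t_0,\dots,t_J\}$. Given a vector $\hat U$, let the *leader* $u$ minimize $\hat U+\tau$, with ties broken in a fixed order. Call $v$ *beaten* if

$$\hat U(v)-\tau(v)>\hat U(u)+\tau(u).$$

The new tolerances are

$$\tau'(v)=\begin{cases}\min\{4\tau(v),t_0\},&\text{if }v\text{ is beaten},\\ \max\{\tau(v)/4,t_J\},&\text{otherwise}.\end{cases}$$

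Both $u$ and $\tau'$ are functions of $\hat U$. So the equal mixture of $\nu_{\tau'}$ and the unit mass at $u$ is a selection rule $\varphi$.

The epoch computes $\hat U$ by Theorem 3.2 with this rule, using fresh measurements. It takes $o$ to be a state of least tolerance, and $c$ to be twice a design attaining $\Psi_A(\tau)$. Then, $R_c(o,v)\le\tau(v)^2$, as required.

We say that the epoch *succeeds* if $v^*\notin F$, $u\notin F$, and $\nu_{\tau'}(F)\le1/4$. A failure implies that $v^*\in F$ or $\varphi(\hat U)(F)>1/8$. By (3), it has conditional probability at most $9p$, given the past. In a successful epoch,

$$\hat U(v^*)-\tau(v^*)\le U(u)-U(o)\le\hat U(u)+\tau(u)\le\hat U(v^*)+\tau(v^*).$$

Consequently,

$$v^*\text{ is not beaten},\qquad\Delta(u)\le2\tau(v^*),\tag{9}$$

$$\Delta(v)\le2\tau(v)+2\tau(v^*),\qquad\text{for every unbeaten }v\notin F.\tag{10}$$

*Attempts.* An attempt with cap $b$ starts from $\tau\equiv t_0$ and runs $3J+1$ epochs. It is abandoned before any epoch for which $\Psi_A(\tau)>b$.

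Let $B$ be the set of leaders of the last $2J+1$ epochs. The attempt is also abandoned if $\Psi_B(t_J)>b$. Otherwise, it measures $\lambda=\log[(2J+1)/\delta_0]$ times a design attaining $\Psi_B(t_J)$, and returns the state of $B$ with the smallest least squares estimate.

The effort of an attempt is at most

$$Cb(3J+1)\log[(J+1)/p]+b\lambda\le Cb\,[\log(1/\delta)+L\log L].\tag{11}$$

The procedure makes attempts with caps $b_i=2^i\Psi_A(t_0)$, $i=0,1,\dots$, until one returns a state. Since $b_{4J}=\Psi_A(t_J)$, there are at most $4J+1$ attempts.

**Claim 4.1.** The following statements hold for each attempt.

(a) For every $U$, it returns a state with $\Delta>\epsilon$ with probability at most $2\delta_0$.

(b) If $\max_A\Delta\le D$ and $b\ge1100K$, it is abandoned with probability at most $1/4$.

Granting the claim, correctness follows from (a) and a union bound. Now let $\max_A\Delta\le D$. Since $\Delta+\epsilon\le2t_0$, we have $b_0\le4K$. Let $b^*$ be the first cap which is at least $1100K$, or $b_{4J}$ if there is none. Then, $b^*\le2200K$. By (b), the expected sum of the caps used is at most

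$$2b^*+b^*\sum_{i\ge1}(2/4)^i=3b^*.$$

Together with (11), this proves the theorem.

**Proof of Claim 4.1.** (a) The probability of more than $J$ failures is at most

$$[(3J+1)\,9p]^{J+1}\le\delta_0.$$

Consider a completed attempt with at most $J$ failures, and follow the index $j$ for which $\tau(v^*)=t_j$. It starts at zero. By (9), a success raises it by one unless it equals $J$, while a failure lowers it by at most one. Hence, at most $2J$ successful epochs start with $j<J$.

Since there are at least $2J+1$ successes, one of them starts with $j=J$. This epoch is not among the first $J$, so its leader lies in $B$. By (9), that leader has $\Delta\le\epsilon/2$.

In the final comparison, each estimated difference has variance at most $2t_J^2/\lambda=\epsilon^2/(8\lambda)$. So the energy of the returned state exceeds $\min_BU$ by more than $\epsilon/2$ with probability at most $(2J+1)e^{-\lambda}=\delta_0$. This proves (a).

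(b) With probability at least $1-(3J+1)9p\ge3/4$, no epoch fails. We work on this event. By (9), $v^*$ then has the least tolerance in every epoch.

Consider one epoch. Let $c_\tau$ attain $\Psi_A(\tau)$, let $c^*$ attain (1), and put

$$c'=c_\tau/8+400c^*.$$

We check that

$$R_{c'}(v^*,v)\le\tau'(v)^2,\qquad\forall v\in A\setminus F.\tag{12}$$

If $\tau'(v)=4\tau(v)$, then

$$R_{c'}(v^*,v)\le8[\tau(v^*)^2+\tau(v)^2]\le\tau'(v)^2.$$

Otherwise, either $\tau'(v)=t_0\ge\Delta(v)$, or $v$ is unbeaten and (10) gives $\Delta(v)\le4\tau(v)\le16\tau'(v)$. In both cases, $\Delta(v)+\epsilon\le20\tau'(v)$, and the term $400c^*$ gives (12).

By (12), the triangle inequality, and Lemma 4.1,

$$\Psi_A(\tau')\le2\Psi_{A\setminus F}(\tau')\le\tfrac14\Psi_A(\tau)+800K.$$

Since $\Psi_A(t_0)\le4K$, induction gives $\Psi_A(\tau)\le1100K$ before every epoch.

Finally, $\tau(v^*)=t_J$ after the first $J$ epochs. By (9), all states of $B$ have $\Delta+\epsilon\le6t_J$, so that $\Psi_B(t_J)\le36K$. The attempt is therefore not abandoned. □

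Combining Proposition 4.1 and Theorem 4.1 gives the following result.

**Corollary 4.1.** Suppose that $\log(1/\delta)\ge L\log L$. Then, for every graph, every candidate set, and every $U$ with $\max_A\Delta\le D$, the procedure of Theorem 4.1 has expected effort within a universal constant factor of $K\log(1/\delta)$. No $(\epsilon,\delta)$-correct procedure does better by more than a universal constant factor, even one tuned to this particular $U$.

**Remark 4.1.** For the tracking problem of Ref. 2, let $A$ be the set of states visited by an annealing run. If $U$ is integer valued and $\epsilon=1/2$, the procedure returns an exactly best visited state with probability at least $1-\delta$, whatever noise was present during the run. Under the conditions of Corollary 4.1, its effort has optimal order among $(1/2,\delta)$-correct procedures which use the list of visited states and new measurements.

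On a tree, the term $L\log L$ can be reduced to $\log L$, with a bound which holds with high probability.

**Proposition 4.2.** Suppose that the graph is a tree. There is an $(\epsilon,\delta)$-correct procedure whose effort is at most $CK\log(L/\delta)$ with probability at least $1-\delta$, for every $U$ with $\max_A\Delta\le D$.

**Proof.** Let $B_0=A$. For $j=0,\dots,J$, run an epoch on the candidate set $B_j$, with constant tolerance $t_j$ and $9p=\delta/(J+1)$. Let $B_{j+1}$ be the set of unbeaten states. In the selection rule, use the distribution of Lemma 4.1 for $B_{j+1}$ and a constant tolerance. Return the last leader, or stop earlier if only one candidate remains.

With probability at least $1-\delta$, all epochs succeed. Then, by (9), $v^*$ is retained and the answer is correct. Put

$$A_j=\{v\in A:\Delta(v)\le16t_j\}.$$

If $\max_A\Delta\le D$, then $A_0=A$, and (10) and Lemma 4.1 give $\Psi_{B_j}(t_j)\le2\Psi_{A_j}(t_j)$. The effort is thus at most

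$$C\log(L/\delta)\sum_{j=0}^J\Psi_{A_j}(t_j).$$

Say that an edge has class $i$ if $i$ is the largest index for which it lies on a path from $v^*$ to $A_i$. Let $a_i$ be the $c^*$-mass of class $i$. On a path from $v^*$ to $A_j$, all edges have class at least $j$. Those of class $i$ lie on the path to a single state of $A_i$, so their total resistance is at most $(20t_i)^2$.

Multiply $c^*$ by $t_i/t_j$ on each class $i\ge j$, and discard the other edges. Every state of $A_j$ is then within resistance $\sum_{i\ge j}400t_it_j\le Ct_j^2$ of $v^*$. Hence,

$$\sum_j\Psi_{A_j}(t_j)\le C\sum_j\sum_{i\ge j}4^{j-i}a_i\le CK.\qquad\square$$

## 5. Conclusions

For independent Gaussian errors and a known bound $D$ on the range of the energy, we have determined, up to a universal constant, the effort needed on each landscape to find a state within $\epsilon$ of the minimum, provided that $\log(1/\delta)\ge L\log L$. The answer is the mass of the cheapest network which resolves every candidate on the scale of its gap, multiplied by $\log(1/\delta)$. Selecting among many states adds no further factor.

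At lower confidence, our bounds on a general graph differ by a factor of order at most $L\log L$, and we do not know whether the improvement obtained for trees holds in general. Some dependence on $D/\epsilon$ is to be expected, in view of the iterated logarithm bound of Farrell (Ref. 17) for a single difference.

The procedure uses knowledge of the graph and stores information about every candidate. It is therefore better suited to choosing among the states produced by annealing than to replacing the annealing chain. Whether a local procedure with little memory can attain the same effort remains open.
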